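\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On Noisy Convex Clustering: Exponential Error Bound\\ Constants and a Dichotomy for First-Order Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The success of first-order algorithms on convex clustering has been attributed to a global error bound for the dual problem, which gives linear convergence at a rate set by a constant $\tau$. Since real data are noisy, one may hope that $\tau$ is polynomial in the number $n$ of points with high probability. We show that this holds on all graphs if and only if the fusion norm is linearly isometric to $\ell_1$, in which case no noise is needed. For every other norm there are sparse unweighted graphs and bounded signals for which $\tau\ge 2^{\Omega(n)}$ under \emph{every} perturbation that moves each point by at most a fixed constant. On these instances, with only $O(\log(1/\varepsilon))$ points, dual gradient ascent and ADMM started at zero need $\varepsilon^{-1+\delta}$ iterations to reach dual gap $\varepsilon$, and the accelerated method needs $\varepsilon^{-1/2+\delta}$. For the Euclidean norm and Gaussian noise of level $\sigma\le 1/n$, we determine the smoothed size of the constant: $\log\tau=\Theta(n\log(1/\sigma))$. The lower bound holds for ordinary unit-weight clustering in the plane. The cause is a cascade of distinct centroids whose distances shrink geometrically and which noise does not destroy.
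\end{abstract}

\section{Introduction}
This paper concerns the convex clustering model
\begin{equation}\label{prob:main}
\min_{\beta\in(\br^m)^V}\ \Phi(\beta):=\frac12\sum_{i\in V}|\beta_i-y_i|^2+\lambda\sum_{ij\in E}N(\beta_i-\beta_j),
\end{equation}
where $G=(V,E)$ is a connected simple graph on $n\ge2$ vertices, the $y_i\in\br^m$ are data, and $N$ is a norm on $\br^m$. We rescale the data so that $\lambda=1$. The complete graph with the Euclidean norm gives unit-weight sum-of-norms clustering~\cite{Hocking}, and sparse graphs give vector-valued total variation filtering.

Ho, Lin and Jordan~\cite{HLJ} asked why first-order algorithms work well on such models despite ill-conditioned difference operators. Their answer is a \emph{global error bound} (GEB): the distance from a feasible dual point to the optimal set is at most $\tau$ times a computable residual. It implies that their generalized dual gradient ascent (GDGA) converges linearly, with an iteration count that grows like $\tau\log(1/\varepsilon)$. Their proof obtains $\tau$ from a compactness argument, and they point out that estimating it is difficult.

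The explanation is convincing only when $\tau$ is moderate, and there is a natural reason to expect that it is. The difference operator of a graph is benign; for the complete graph, all its nonzero singular values are equal. So a large $\tau$ seems to require a coincidence in the data, such as two clusters being about to fuse. But the data are a signal plus noise, and noise removes coincidences. This leads to our question.
\begin{center}
\emph{How large is the error bound constant of Eq.~\eqref{prob:main} when the data are noisy?}
\end{center}
It turns out that a large $\tau$ requires no coincidence. In dimension two and higher, the data can prescribe the \emph{directions} between centroids, and directions determine \emph{ratios} of distances. Noise changes each ratio only slightly, so a product of $\Omega(n)$ ratios stays exponentially small and nonzero.

\paragraph{Contributions.} We prove three results.
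\begin{enumerate}
\item We classify the norms. If $N$ is linearly isometric to $\ell_1$, then $\tau=O(n^3)$ for all graphs and data. For every other norm, smooth, polyhedral or neither, $\tau$ can be exponential on an entire $\ell_\infty$-ball of data of constant radius (Theorems~\ref{thm:l1} and~\ref{thm:other}).
\item For the Euclidean norm we prove matching bounds. Under Gaussian noise of level $\sigma\le1/n$, the worst signals have $\tau=\sigma^{-\Theta(n)}$, and the smallest nonzero distance between adjacent centroids is $\sigma^{\Theta(n)}$ (Corollary~\ref{cor:gauss}). The upper bound on $\tau$ holds on every graph and allows arbitrary fusions. The lower bound holds on the complete graph in the plane.
\item We show that the algorithms are in fact slow. Outside the $\ell_1$ case, even noise of constant size does not improve the exponents in the general $O(1/\varepsilon)$ and $O(1/\sqrt\varepsilon)$ bounds for the dual gap of GDGA and accelerated GDGA. The lower bound for GDGA also holds for ADMM (Theorem~\ref{thm:alg}).
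\end{enumerate}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm on $\br^m$, $\|\cdot\|$ for the Euclidean norm on product spaces and for the operator norm, and $\|y\|_\infty=\max_i|y_i|$. The dual norm of $N$ is $N_*$, with unit ball $\BB$. The Euclidean projection onto $\BB^E$ is $\PCal$, and $d(\cdot,\cdot)$ is Euclidean distance. Each edge is given an orientation, and $\beta_e=(D\beta)_e$ is the value at the head of $e$ minus the value at its tail. Since $D^\top D$ is the graph Laplacian, $2\le\|D\|^2\le n$. The dimension $m$ and the norm $N$ are fixed. Positive constants $c,C$ may depend on them and may change from line to line.

\section{Related Work}
Error bounds as a route to linear convergence go back to Luo and Tseng~\cite{LT}, and their equivalence with quadratic growth is treated in~\cite{DL}. For $N=\ell_p$, Ho et al.~\cite{HLJ} prove that $\tau<\infty$ if $p\in\{1,\infty\}$, and also if $2\le p<\infty$ and no edge is fused at the optimum. Li and Li~\cite{LL} relate dual error bounds to metric subregularity of the optimality system, with convex clustering as an application. For unit and multiplicative weights, Jiang and Vavasis~\cite{JV} prove strict complementarity whenever $\lambda$ is not a fusion value, and deduce that the clusters can be certified after sufficiently many interior-point iterations. These results are qualitative: they do not bound $\tau$, or the distance between centroids, in terms of $n$.

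Quantitative results are available for polyhedral problems. Total unimodularity and small circuit imbalance give small Hoffman constants and fast first-order methods~\cite{ENV,Hinder,CHTV}; see~\cite{CMY} for sparse polyhedral regularizers. Theorem~\ref{thm:l1} is an easy instance of this principle. It is also known that two-dimensional flows can encode general linear constraints~\cite{Itai,KZ}. Those reductions concern exactly specified inputs. We need ill-conditioning that is present at the optimum for every data set in a large ball. Our gadget uses parallel redrawings, a classical notion in rigidity theory~\cite{Whiteley}, and the resulting cascade resembles the exponential collapse of Tutte's spring embeddings~\cite{EG}.

Our question belongs to smoothed analysis~\cite{ST}. The closest positive result is that of Anagnostides and Sandholm~\cite{AS}, who show that the error bound constant of a zero-sum game is polynomial after the payoff matrix is perturbed. Cortild and Cartis~\cite{CC} obtain smoothed linear rates by adding a random quadratic to the objective. On the negative side, Rademacher and Shu~\cite{RS} show that the polytope condition numbers used for Frank--Wolfe methods can be exponentially bad for Gaussian polytopes. In our setting the graph is fixed and only the observations are perturbed, as in the statistical model. We know of no earlier bound on $\tau$ under such noise for a nonpolyhedral norm, and of no exponential lower bound for any norm.

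\section{Preliminaries}
Put $\beta(\alpha)=y-D^\top\alpha$. Up to a sign convention and an additive constant, the dual model of~\cite{HLJ} is
\begin{equation}\label{prob:dual}
\min_{\alpha\in\BB^E}\ \bar f(\alpha):=\tfrac12\|\beta(\alpha)\|^2,\qquad \nabla\bar f(\alpha)=-D\beta(\alpha).
\end{equation}
Let $\Omega^\star$ be its optimal set and $\beta^\star$ the minimizer of $\Phi$. By duality, $\min\Phi=\frac12\|y\|^2-\min\bar f$. A feasible $\alpha$ is optimal if and only if $\beta(\alpha)=\beta^\star$, and if and only if $\alpha_e\in\partial N(\beta(\alpha)_e)$ for all $e$. Expanding the square shows that the dual gap $\Delta(\alpha)=\bar f(\alpha)-\min\bar f$ satisfies
\begin{equation}\label{eq:gap}
\Delta(\alpha)-\tfrac12\|\beta(\alpha)-\beta^\star\|^2=\ip{\beta^\star}{\beta(\alpha)-\beta^\star}=\sum_{e\in E}\big(N(\beta^\star_e)-\ip{\alpha_e}{\beta^\star_e}\big).
\end{equation}
For $\alpha\in\BB^E$, every term of the last sum is nonnegative.

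\begin{definition}
Let $R(\alpha)=\PCal(\alpha-\nabla\bar f(\alpha))-\alpha$. The \emph{GEB constant} $\tau(y)\in(0,\infty]$ is the least $\tau$ such that $d(\alpha,\Omega^\star)\le\tau\|R(\alpha)\|$ for all $\alpha\in\BB^E\setminus\Omega^\star$. The \emph{separation} is $\sep(y)=\min\{|\beta_e^\star|:e\in E,\ \beta^\star_e\ne0\}$, with $\min\emptyset=\infty$.
\end{definition}

The next lemma is a standard comparison~\cite{DL}, with the constants that we need.

\begin{lemma}\label{lem:growth}
\textup{(i)} $\|R(\alpha)\|^2\le2n\Delta(\alpha)$ for all $\alpha\in\BB^E$.
\textup{(ii)} If $d(\alpha,\Omega^\star)^2\le\Gamma\Delta(\alpha)$ for all $\alpha\in\BB^E$, then $\tau(y)\le1+(n+1)\Gamma$.
\end{lemma}

\section{Global Error Bound Constant}\label{sec:GEB}
We first classify the norms and then turn to sharp bounds for the Euclidean norm. The proofs are in Appendix~\ref{app:A}.

\subsection{Dichotomy of norms}
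Call $N$ \emph{of $\ell_1$ type} if $N(g)=\|Tg\|_1$ for an invertible $m\times m$ matrix $T$. The $\ell_p$ norm is of $\ell_1$ type exactly when $m=1$, or $p=1$, or $(p,m)=(\infty,2)$.

\begin{theorem}\label{thm:l1}
If $N(g)=\|Tg\|_1$ is of $\ell_1$ type, then $\tau(y)\le\|T\|^2\|T^{-1}\|^2n^3$ for every graph and every $y$.
\end{theorem}

\begin{theorem}\label{thm:other}
If $N$ is not of $\ell_1$ type, there are constants $C,\sigma>0$ with the following property. For infinitely many $n$ there are a graph with $n$ vertices and at most $Cn$ edges, and a signal $\bar y$ with $\|\bar y\|_\infty\le C$, such that
\[
\tau(y)\ge2^{n/C}\quad\text{and}\quad\sep(y)\le2^{-n/C}\qquad\text{whenever }\|y-\bar y\|_\infty\le\sigma .
\]
\end{theorem}

The proof uses only one fact about $N$: its unit ball has pairwise nonparallel exposed points that are linearly dependent. The dependence yields a closed polygon whose side directions determine its shape. We glue such polygons into a gadget that halves a length, and chain $\Omega(n)$ gadgets together.

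\begin{remark}
Polynomial growth cannot be avoided in Theorem~\ref{thm:l1}. For the path with $m=1$ and $y=0$, the smallest eigenvalue of $DD^\top$ is $2-2\cos(\pi/n)$, and a small multiple of its eigenvector shows that $\tau\ge n^2/\pi^2$. The bound $\tau\le4$ given for this example in~\cite[Section~4.2]{HLJ} uses $DD^\top\succeq I$, which fails for $n\ge4$.
\end{remark}

\subsection{Sharp bounds for the Euclidean norm}
For the Euclidean norm, no special graph is needed.

\begin{theorem}\label{thm:complete}
Let $N=|\cdot|$, let $m\ge2$, and let $G$ be the complete graph. There are absolute constants $c,\sigma_0,n_0>0$ such that for all $n\ge n_0$ and $0<\sigma\le\sigma_0$, some signal $\bar y$ with $\|\bar y\|_\infty\le n$ satisfies
\[
\tau(y)\ge\sigma^{-cn}\quad\text{and}\quad\sep(y)\le\sigma^{cn}\qquad\text{whenever }\|y-\bar y\|_\infty\le\sigma.
\]
\end{theorem}

Signals of size $n$ are natural here, because data of diameter at most $n$ form a single cluster. After dividing by $n$, the signal lies in the unit disk, $\lambda=1/n$, and each point may move by $\sigma/n$.

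The upper bound holds for all sufficiently smooth norms, including $\ell_p$ for $2\le p<\infty$.

\begin{theorem}\label{thm:upper}
Let $N$ be twice continuously differentiable on $\br^m\setminus\{0\}$. There is a constant $C$ such that for every graph, every $M\ge n$ and every $\gamma\in(0,1)$, we have
\[
\tau(y)\le n^C\gamma^{-3}\quad\text{and}\quad\sep(y)\ge\gamma
\]
for all $y$ with $\|y\|_\infty\le M$ outside a set of Lebesgue measure at most $M^{Cn}\sqrt\gamma$.
\end{theorem}

In particular, the GEB condition holds for almost every $y$, whether or not edges fuse. The main step of the proof treats all length scales at once, through a Jacobian estimate in coordinates given by a minimum spanning tree of the centroids.

\begin{corollary}\label{cor:gauss}
Let $N=|\cdot|$ and $m\ge2$, let $n$ be large and $0<\sigma\le1/n$, and let $y=\bar y+\sigma g$ with $g$ standard Gaussian. For every graph and every $\bar y$ with $\|\bar y\|_\infty\le n$, with probability at least $1-e^{-cn}$,
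\[
\tau(y)\le\sigma^{-Cn}\quad\text{and}\quad\sep(y)\ge\sigma^{Cn}.
\]
For the complete graph and some such $\bar y$, with probability at least $1-e^{-cn}$,
\[
\tau(y)\ge\sigma^{-cn}\quad\text{and}\quad\sep(y)\le\sigma^{cn}.
\]
\end{corollary}

\section{Algorithmic Lower Bounds}\label{sec:alg}
A large $\tau$ does not by itself make an algorithm slow, since the iterates might avoid the points where the error bound is poor. This section shows that the standard algorithms are slow from their standard initialization. The proofs are in Appendix~\ref{app:B}.

\subsection{Three first-order algorithms}
\textbf{GDGA}~\cite{HLJ}, which for this model is the alternating minimization algorithm of~\cite{CL}, takes $\eta\in(0,2/\|D\|^2]$ and sets
\[
\alpha_{t+1}=\PCal(\alpha_t-\eta\nabla\bar f(\alpha_t)).
\]
\textbf{Accelerated GDGA} is FISTA~\cite{BT} applied to Eq.~\eqref{prob:dual}. It takes $\eta\in(0,1/\|D\|^2]$, $v_0=\alpha_0$, $s_0=0$, and $s_t\ge1$ with $s_t^2-s_t=s_{t-1}^2$, and sets
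\[
\tilde\alpha_t=(1-s_t^{-1})\alpha_{t-1}+s_t^{-1}v_{t-1},\quad
\alpha_t=\PCal(\tilde\alpha_t-\eta\nabla\bar f(\tilde\alpha_t)),\quad
v_t=s_t\alpha_t-(s_t-1)\alpha_{t-1}.
\]
\textbf{ADMM}~\cite{CL}, with the splitting $v=D\beta$ and penalty $\nu>0$, is Douglas--Rachford splitting on the dual~\cite{EB}. In terms of $w_t=\alpha_t+\nu v_t$, its multipliers satisfy
\[
\alpha_t=\PCal(w_t),\qquad w_{t+1}=w_t+(I+\nu\nabla\bar f)^{-1}(2\alpha_t-w_t)-\alpha_t.
\]

\subsection{Complexity on noisy data}
For norms of $\ell_1$ type, Theorem~\ref{thm:l1} and the analysis in~\cite{LT,HLJ} show that GDGA, with a stepsize of order $1/\|D\|^2$, halves the gap in polynomially many iterations. All other norms behave differently.

\begin{theorem}\label{thm:alg}
Suppose that $N$ is not of $\ell_1$ type, and fix $\delta\in(0,1/2)$ and $\nu>0$. There are $C,\sigma>0$ such that for every sufficiently small $\varepsilon>0$ there are a graph with at most $C\log(1/\varepsilon)$ vertices and edges, and a signal with $\|\bar y\|_\infty\le C$, with the following property. For every $y$ with $\|y-\bar y\|_\infty\le\sigma$ and every admissible stepsize, the iterates started from zero satisfy
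\[
\Delta(\alpha_t)>\varepsilon\quad\text{and}\quad\|\beta(\alpha_t)-\beta^\star\|>\varepsilon
\]
for all $t\le\varepsilon^{-1+\delta}$ in the case of GDGA and ADMM, and for all $t\le\varepsilon^{-1/2+\delta}$ in the case of accelerated GDGA.
\end{theorem}

On these graphs, the general bounds of~\cite{BT} with $\eta=1/\|D\|^2$ give $\Delta(\alpha_t)=O(n^2/t)$ for GDGA and $O(n^2/t^2)$ with acceleration. Since $n=O(\log(1/\varepsilon))$, the exponents $1$ and $1/2$ are exact for the dual gap of these two methods. Moreover, none of the three algorithms reaches gap $\varepsilon$ in $\mathrm{poly}(n,1/\sigma,\log(1/\varepsilon))$ iterations with positive probability, for any noise distribution supported on the ball.

For the complete graph we prove slow convergence only from a starting point that depends on the data.

\begin{theorem}\label{thm:alg-complete}
In the setting of Theorem~\ref{thm:complete}, for every $y$ with $\|y-\bar y\|_\infty\le\sigma$ there is $\alpha_0\in\BB^E$ from which GDGA has $\Delta(\alpha_t)\ge\sigma^n$ for all $t\le\sigma^{-cn}$.
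\end{theorem}

\section{Conclusion}
For the Euclidean norm, noise makes the global error bound hold almost surely, but its constant can remain as large as $\sigma^{-\Theta(n)}$. A polynomial constant on all graphs is a property of the $\ell_1$ norm alone. Our lower bounds use adversarial signals, so a quantitative explanation of fast convergence for other norms must assume something about the signal or the graph. We have not treated adaptive stepsizes, the upper bound for $1<p<2$, or the zero initialization on the complete graph.

\appendix
\section{Postponed Proofs in Sections 3 and~\ref{sec:GEB}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:growth}}
Write $R=R(\alpha)$ and $\alpha^+=\alpha+R$. The projection inequality states that $\ip{\nabla\bar f(\alpha)+R}{\alpha'-\alpha^+}\ge0$ for all $\alpha'\in\BB^E$. Taking $\alpha'=\alpha$ gives $\ip{\nabla\bar f(\alpha)}{R}\le-\|R\|^2$. Since $\nabla\bar f$ is $n$-Lipschitz, $\bar f(\alpha+R/n)\le\bar f(\alpha)-\|R\|^2/(2n)$, which proves (i). Taking for $\alpha'$ the point of $\Omega^\star$ nearest to $\alpha^+$ and using convexity gives
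\[
\Delta(\alpha^+)\le\ip{\nabla\bar f(\alpha^+)-\nabla\bar f(\alpha)-R}{\alpha^+-\alpha'}\le(n+1)\|R\|\,d(\alpha^+,\Omega^\star).
\]
Under the hypothesis of (ii) we get $d(\alpha^+,\Omega^\star)\le(n+1)\Gamma\|R\|$, and (ii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:l1}}
Let $a,a^\star\in[-1,1]^E$ be scalar flows. Decompose $a^\star-a$ into simple path flows and cycle flows that agree with it in sign on every edge, where the paths have total value $\frac12\|D^\top(a^\star-a)\|_1$. Let $a'$ be $a$ plus the path flows. Then $a'$ lies between $a$ and $a^\star$ on each edge, $D^\top a'=D^\top a^\star$, and
\[
\|a'-a\|\le\tfrac{\sqrt n}2\|D^\top(a^\star-a)\|_1\le\tfrac n2\|D^\top(a^\star-a)\|.
\]
Now let $\alpha\in\BB^E$ and $\alpha^\star\in\Omega^\star$. Since $\BB=T^\top[-1,1]^m$, we can apply this to each coordinate of $(T^{-\top}\alpha_e)_e$ and $(T^{-\top}\alpha^\star_e)_e$. It gives $d(\alpha,\Omega^\star)\le\frac n2\|T\|\|T^{-1}\|\|\beta(\alpha)-\beta^\star\|$. By Eq.~\eqref{eq:gap}, Lemma~\ref{lem:growth}(ii) applies with $\Gamma=\frac12n^2\|T\|^2\|T^{-1}\|^2$. \qed

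\subsection{The cascade}\label{app:cascade}
In this subsection $N$ is not of $\ell_1$ type. For $a\in\BB$, define the \emph{excess} $b_a(g)=N(g)-\ip ag$. It is nonnegative, positively homogeneous, subadditive, and $2$-Lipschitz with respect to $N$. Also $b_{-a}(g)=b_a(-g)$.

\paragraph{The gadget.} By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points~\cite[Section~18]{Rock}. Choose one point from each antipodal pair of exposed points of the unit ball of $N$. If these points were linearly independent, the ball would be a cross-polytope and $N$ would be of $\ell_1$ type. So they contain a minimal dependent set, of size $l\ge3$. After rescaling and changing signs, we obtain $u_1,\dots,u_l\in\br^m$ and $a_1,\dots,a_l\in\BB$ such that $N(2u_1)=1$ and
\begin{equation}\label{eq:circuit}
\sum_it_iu_i=0\iff t_1=\dots=t_l,\qquad\qquad b_{a_i}(g)=0\iff g\in\br_+u_i.
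\end{equation}

Let $\omega$ be the sequence $(u_2,u_1,u_3,\dots,u_l,u_1)$, whose sum is $u_1$. Take a directed path whose edges are labelled, in order, by $u_1$, then $\omega$, then $\omega$ again. Call its first vertex $A'$, its second vertex $O$, and its last vertex $A$. Any two consecutive edges have different labels. Close each such pair to a directed cycle by adding a new path labelled with the other $l-2$ vectors. Call the resulting graph $H$, and let $u_{i(e)}$ be the label of $e$. Since $\sum_iu_i=0$, there are vertex positions $\pi$ with $\pi_e=u_{i(e)}$ for all $e$ and
\[
\pi_O=0,\qquad\pi_A=2u_1,\qquad\pi_{A'}=-u_1.
\]

\begin{lemma}\label{lem:gadget}
For every $\theta>0$ there is $C_\theta>0$ such that every $x:V(H)\to\br^m$ with $x_O=0$ satisfies, with $r=N(x_A)$,
\[
\max_vN(x_v-r\pi_v)\le\theta r+C_\theta\sum_{e\in E(H)}b_{a_{i(e)}}(x_e).
\]
\end{lemma}
\begin{proof}
Suppose that the sum vanishes. By Eq.~\eqref{eq:circuit}, $x_e=t_eu_{i(e)}$ with $t_e\ge0$, and $t_e$ is constant on each of the cycles. Consecutive cycles share an edge, so $x$ is a nonnegative multiple of $\pi$, and hence $x=r\pi$. The sum is therefore positive on the compact set $\{x:x_O=0,\ \|x\|=1,\ \max_vN(x_v-r\pi_v)\ge\theta r\}$, and so it is bounded below there by a positive constant. Homogeneity finishes the proof.
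\end{proof}

\paragraph{The graph.} Fix $\theta\in(0,1/8]$ and positive integers $W_1,W_2,\Lambda,K$. Start with a hub $O$ and anchors $A_0,\dots,A_K$. For $0\le k<K$, \emph{level $k$} consists of the following three parts, all of whose other vertices are new. We define reference positions $\bar x$ and a reference flow $\bar\alpha$ at the same time.
\begin{itemize}
\item \emph{Frame.} Take a copy $H_k$ of $H$ with $(O,A,A')=(O,A_k,A_{k+1})$ and positions $\bar x=(-1/2)^k\pi$. Replace each edge $e$ by $W_1$ parallel directed paths of two edges, carrying $\bar\alpha=(-1)^ka_{i(e)}$.
\item \emph{Pins.} Add $W_2$ parallel directed paths of two edges from $O$ to $A_k$, carrying $\bar\alpha=(-1)^ka_1$.
\item \emph{Long path.} If $k\ge(1-\theta)K$, add one directed path of $\Lambda\ge2$ edges from $O$ to $A_k$, with $\bar\alpha=0$ on its edges and $\bar x=0$ at its interior vertices.
\end{itemize}
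The middle vertex of each frame or pin path is placed at the midpoint of its ends. This defines the simple connected graph $G$. Let $G'$ be $G$ without the last edge of each long path. The frames create the cascade, and the pins keep errors in direction from accumulating. The long paths will force every accurate dual point to have a large norm.

The signal is $\bar y=\bar x+D^\top\bar\alpha$. All vertices other than $O$ have degree bounded independently of $K$, and the contributions of the levels to $(D^\top\bar\alpha)_O$ are equal up to an alternating sign. Hence $\|\bar y\|_\infty$ is bounded independently of $K$.

\paragraph{The constants.} We choose them in the following order.
\begin{enumerate}
\item Take $W_1\ge5C_\theta/\theta$. Let $d_0$ bound the number of non-pin edges at an anchor; it depends only on $H$ and $W_1$.
\item Take $W_2$ so large that $N(g)=1$ and $b_{a_1}(g)\le3d_0/W_2$ imply $N(g-2u_1)\le1/d_0$. This is possible by Eq.~\eqref{eq:circuit} and compactness.
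\item Put $C_0=1+(2W_1|E(H)|+2W_2)\max_{a\in\BB}|a|^2$, and let $c_N>0$ satisfy $|a|\ge c_NN_*(a)$ for all $a$. Take $\Lambda$ with $(c_N/4)^2\Lambda\theta/2>16C_0$.
\end{enumerate}
From now on $C$ may depend on these choices, but not on $\sigma$, $K$ or $y$. We take $\sigma$ sufficiently small and then $K$ sufficiently large. The graph has $\Theta(K)$ vertices and edges.

Let $y=\bar y+\xi$ with $\|\xi\|_\infty\le\sigma$. Adding one vector to all $y_i$ translates $\beta^\star$ and $\beta(\alpha)$ and changes $\bar f$ by a constant. So we may assume instead that $\sum_i\xi_i=0$ and $\|\xi\|_\infty\le2\sigma$.

\begin{lemma}\label{lem:cascade}
Let $\beta$ solve Eq.~\eqref{prob:main} with data $y$, on either $G$ or $G'$. Put $x_v=\beta_v-\beta_O$, $r_k=N(x_{A_k})$ and $\zeta=y-D^\top\bar\alpha-\beta$. Let $V_k$ be the vertex set of level $k$. Then $\|\zeta\|_\infty\le C\sqrt\sigma$, and for $0\le k<K$,
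\[
\tfrac12(\tfrac12-2\theta)^k\le r_k\le2(\tfrac12+2\theta)^k,\qquad\sum_{v\in V_k}|x_v|\le Cr_k.
\]
\end{lemma}
\begin{proof}
Let $\ECal(x)=\sum_eb_{\bar\alpha_e}(x_e)$, summed over the edges of the graph under consideration. Since $\bar\alpha$ vanishes on the deleted edges, on both graphs we have
\[
\Phi(\cdot)=\ECal(\cdot)+\tfrac12\|\cdot-\bar x-\xi\|^2+\text{constant}.
\]
Let $\ECal_k$, $\ECal_k^{\rm fr}$ and $\ECal_k^{\rm pin}$ be the contributions to $\ECal(x)$ of level $k$, its frame and its pins.

\emph{Step 1: excess controls geometry.} If $P$ is a directed path from $v$ to $v'$ on which $\bar\alpha$ equals $a$, then
\begin{equation}\label{eq:path}
b_a(x_{v'}-x_v)\le\sum_{e\in P}b_a(x_e),\qquad\sum_{e\in P}N(x_e)=\ip a{x_{v'}-x_v}+\sum_{e\in P}b_a(x_e).
\end{equation}
Apply Lemma~\ref{lem:gadget} to $(-1)^kx$ on $H_k$. The first relation and the choice of $W_1$ give
\begin{equation}\label{eq:ratio}
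|r_{k+1}-\tfrac12r_k|\le\max_{v\in V(H_k)}N\big(x_v-(-1)^kr_k\pi_v\big)\le\theta\big(r_k+\tfrac15\ECal_k^{\rm fr}\big).
\end{equation}
The second relation bounds $x$ at the interior vertices of all paths; for a long path we use $a=0$ and start from $O$. Thus $\sum_{v\in V_k}|x_v|\le C(r_k+\ECal_k)$. Eq.~\eqref{eq:ratio} also gives $r_{k+1}\le\frac58r_k+\ECal_k$. Summing over levels yields
\begin{equation}\label{eq:tail}
\sum_{j\ge k}\sum_{v\in V_j}|x_v|\le C\Big(r_k+\sum_{j\ge k}\ECal_j\Big).
\end{equation}

\emph{Step 2: the top scale.} Only the last edges of the long paths contribute to $\ECal(\bar x)$, so $\ECal(\bar x)\le2^{1-(1-\theta)K}\le\sigma$. Put $h=\beta-\bar x$. From $\Phi(\beta)\le\Phi(\bar x)$, $\sum_i\xi_i=0$ and Eq.~\eqref{eq:tail},
\[
\ECal(x)+\tfrac12\|h\|^2\le\sigma+\ip\xi{x-\bar x}\le C\sigma\big(1+r_0+\ECal(x)\big).
\]
Also $|r_0-1|\le C\|h\|$. For small $\sigma$ it follows that $\|h\|\le C\sqrt\sigma$ and $r_0\in[\frac12,2]$. Hence $\zeta=\xi-h$ satisfies $\|\zeta\|_\infty\le C\sqrt\sigma$. Optimality gives $\zeta\in\partial\ECal(\beta)=\partial\ECal(x)$, and so
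\begin{equation}\label{eq:compare}
\ECal(x)\le\ECal(x')+C\sqrt\sigma\sum_v|x_v-x'_v|\qquad\text{for every }x'.
\end{equation}

\emph{Step 3: the anchors are aligned.} Let $x'$ be obtained from $x$ by moving $A_k$ and the middle vertices of its pins to $0$. The excess of these pins drops to zero, and that of each other edge at $A_k$ rises by at most $2r_k$. By Eq.~\eqref{eq:path} and Eq.~\eqref{eq:compare},
\[
\ECal_k^{\rm pin}\le2d_0r_k+C\sqrt\sigma(r_k+\ECal_k^{\rm pin}).
\]
So $\ECal_k^{\rm pin}\le3d_0r_k$, and Eq.~\eqref{eq:path} gives $b_{a_1}((-1)^kx_{A_k})\le3d_0r_k/W_2$. By the choice of $W_2$,
\begin{equation}\label{eq:aligned}
N(x_{A_k}-2^kr_k\bar x_{A_k})\le r_k/d_0.
\end{equation}

\emph{Step 4: comparison with an exact cascade.} Let $S_k=\sum_{j\ge k}\ECal_j-\ECal_k^{\rm pin}$. Define $x'=2^kr_k\bar x$ on $\bigcup_{j\ge k}V_j$, except at $A_k$ and the middle vertices of its pins, and let $x'=x$ everywhere else. Only the edges counted in $S_k$ are affected. In the configuration $2^kr_k\bar x$, their total excess comes from the long paths and is at most $\sum_{j\ge k}2^{k-j}r_k\le2r_k$. By Eq.~\eqref{eq:aligned}, keeping $A_k$ at $x_{A_k}$ adds at most $2r_k$. Therefore Eq.~\eqref{eq:tail} and Eq.~\eqref{eq:compare} give
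\[
S_k\le4r_k+C\sqrt\sigma(r_k+S_k+\ECal_k^{\rm pin}).
\]
By Step~3, $S_k\le5r_k$ for small $\sigma$, uniformly in $k$ and $K$. Since $\ECal_k^{\rm fr}\le S_k$, Eq.~\eqref{eq:ratio} becomes $|r_{k+1}-\frac12r_k|\le2\theta r_k$, which proves the bounds on $r_k$. The last claim follows from $\ECal_k\le(5+3d_0)r_k$ and Step~1.
\end{proof}

Set
\[
\mu_-=(\tfrac12-2\theta)^K,\qquad\mu_+=(\tfrac12+2\theta)^{(1-\theta)K},\qquad Z=\sqrt{C_0K}.
\]
The next proposition says that the dual has a nearly optimal point of norm at most $Z$, while all somewhat more accurate points have norm above $4Z$.

\begin{proposition}\label{prop:trap}
On the graph $G$, the following statements hold.
\begin{enumerate}
\item[\textup{(i)}] There are $z\in\BB^E$ and $\chi\in(\br^m)^E$ such that $z$ minimizes $\bar f+\ip\chi\cdot$ over $\BB^E$, and
\[
\|z\|\le Z,\qquad\|\chi\|\le C\mu_+,\qquad\Delta(z)\le C\mu_+,\qquad\|\nabla\bar f(z)+\chi\|\le C.
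\]
\item[\textup{(ii)}] If $\alpha\in\BB^E$ and $\|\alpha\|\le4Z$, then $\Delta(\alpha)\ge\mu_-/4$ and $\|\beta(\alpha)-\beta^\star\|\ge\mu_-/C$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\beta'$ and $z$ be primal and dual solutions on $G'$, and extend $z$ by zero to the deleted edges. Then $\beta(z)=\beta'$. Put $\chi_e=\beta'_e$ on the deleted edges and $\chi_e=0$ elsewhere. The vector $-(\nabla\bar f(z)+\chi)$ vanishes on the deleted edges. On every other edge it equals $\beta'_e$, which is normal to $\BB$ at $z_e$. So $z$ minimizes $\bar f+\ip\chi\cdot$.

Lemma~\ref{lem:cascade} on $G'$ gives $\sum_e|\beta'_e|\le C$ and $\sum_e|\chi_e|\le C\mu_+$. This bounds $\|\nabla\bar f(z)+\chi\|$ and $\|\chi\|$, and for $\alpha^\star\in\Omega^\star$ it gives $\Delta(z)\le\ip\chi{\alpha^\star-z}\le C\mu_+$. At an interior vertex $v$ of a long path, $(D^\top z)_v=\zeta_v$. Since $z$ vanishes on the last edge, $|z_e|\le C\Lambda\sqrt\sigma$ along the path. For small $\sigma$, each long path therefore contributes at most $1$ to $\|z\|^2$, and $\|z\|^2\le C_0K$.

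(ii) Now apply Lemma~\ref{lem:cascade} on $G$. Suppose that $\Delta(\alpha)<\mu_-/4$, and let $P$ be the long path of level $k$. We have $\sum_{e\in P}N(\beta^\star_e)\ge r_k\ge\mu_-/2$. By Eq.~\eqref{eq:gap}, some $e\in P$ must have $N_*(\alpha_e)>1/2$, and hence $|\alpha_e|>c_N/2$. At an interior vertex $v$ of $P$, the difference of the two adjacent values of $\alpha$ is
\[
(D^\top\alpha)_v=\zeta_v+(\beta^\star-\beta(\alpha))_v.
\]
Its norm is at most $C\sqrt\sigma+\sqrt{2\Delta(\alpha)}\le c_N/(4\Lambda)$. So $|\alpha_e|\ge c_N/4$ on all of $P$. There are at least $\theta K/2$ long paths, and the choice of $\Lambda$ gives $\|\alpha\|^2>16C_0K$. This proves the first bound.

For the second, $p=\beta(\alpha)-\beta^\star$ has zero sum, so $\ip{\beta^\star}p=\ip xp\le C\|p\|$. Eq.~\eqref{eq:gap} then gives $\mu_-/4\le\frac12\|p\|^2+C\|p\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:other}}
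Take $\theta=1/8$. By Proposition~\ref{prop:trap}(ii), every optimal point has norm above $4Z$, so $d(z,\Omega^\star)\ge3Z\ge3$. By Lemma~\ref{lem:growth}(i), $\|R(z)\|\le\sqrt{Cn\mu_+}$. Since $n=\Theta(K)$, this gives $\tau(y)\ge2^{n/C}$ for large $K$. By Lemma~\ref{lem:cascade}, $r_{K-1}>0$, so some pin edge of level $K-1$ has $0<|\beta^\star_e|\le Cr_{K-1}\le C(3/4)^K$. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}
Let $\kappa$ be a small absolute constant, and put $K=\lfloor\kappa n\rfloor\ge2$, $W=n-K$ and $\rho=\sqrt\sigma$. Then $K/W\le2\kappa$ and $1/W\le\kappa$. We call the vertices $1,\dots,K$ \emph{satellites} and the other $W$ vertices the \emph{core}. Let $u_k$ be the first coordinate vector for odd $k$ and the second for even $k$, and write $U(g)=g/|g|$. All $O(\cdot)$ constants in this proof are absolute.

We will find a solution in which the core is one cluster and the satellites have relative positions
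\begin{equation}\label{eq:box}
x_k=\rho_1\cdots\rho_k\,(u_k+v_k/W),\qquad|\rho_k-\rho|\le\rho/2,\quad v_k\perp u_k,\quad|v_k|\le\rho.
\end{equation}
For small $\rho$ these vectors are nonzero and distinct. Define
\[
Y_k(x)=x_k+WU(x_k)+\sum_{j\le K,\ j\ne k}U(x_k-x_j).
\]
With $\bar x_k=\rho^ku_k$, the signal is $\bar y_k=Y_k(\bar x)$ on the satellites and $\bar y_i=-\sum_ku_k$ on the core. It satisfies $\|\bar y\|_\infty\le n$ and $\sum_{i\in V}\bar y_i=\sum_k\bar x_k$.

\emph{Step 1: expansion.} The map $U$ is smooth near the unit sphere. For $i<j$, the ratio $\rho_{i+1}\cdots\rho_j$ is at most $(3\rho/2)^{j-i}$. Since $u_{i+1}\perp u_i$,
\[
U(x_i-x_j)=\begin{cases}u_i-\rho_ju_j+O(\rho^2+\rho/W),&j=i+1,\\ u_i+O((3\rho/2)^{j-i}+\rho/W),&j\ge i+2.\end{cases}
\]
Moreover $WU(x_k)=Wu_k+v_k+O(\rho^2)$, $x_1=\rho_1u_1+O(\rho^2)$, and $x_k=O(\rho^2)$ for $k\ge2$. Adding these gives
\begin{equation}\label{eq:expand}
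Y_k(x)=(n-k)u_k-\sum_{j<k}u_j+\rho_ku_k+v_k-\mathbf 1_{k<K}\,\rho_{k+1}u_{k+1}+O(\rho^2+\kappa\rho).
\end{equation}
Thus $Y_k$ responds at first order to the ratio $\rho_k$, however small $x_k$ is.

\emph{Step 2: a fixed point.} Let $y=\bar y+\xi$ with $\|\xi\|_\infty\le\sigma$. Let $e^\circ$ be the edge between satellites $K-1$ and $K$. We solve the model in which $e^\circ$ has weight $1-s$, for $s\in\{0,\sigma\}$. Let $Y^s_k$ be $Y_k$ with the term belonging to $e^\circ$, if present, multiplied by $1-s$. Put
\[
o(x)=\frac1n\Big(\sum_{i\in V}y_i-\sum_kx_k\Big),\qquad\Xi_k(x)=o(x)+Y_k^s(x)-y_k.
\]
We have $o(x)=O(\sigma+\rho/n)$ and $|Y^s_k-Y_k|\le\sigma=\rho^2$. Applying Eq.~\eqref{eq:expand} to $x$ and to $\bar x$ gives
\[
\Xi_k=(\rho_k-\rho)u_k+v_k-\mathbf 1_{k<K}(\rho_{k+1}-\rho)u_{k+1}+O(\rho^2+\kappa\rho).
\]
Choose $\sigma_0$ and $\kappa$ so small that the error term has norm at most $\rho/2$. Let $\Xi_k^\perp$ be the component of $\Xi_k$ orthogonal to $u_k$. The continuous map
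\[
(\rho_k,v_k)_{k\le K}\mapsto\big(\rho_k-\ip{\Xi_k}{u_k},\ v_k-\Xi_k^\perp\big)_{k\le K}
\]
sends the compact convex parameter set of Eq.~\eqref{eq:box} into itself. By Brouwer's theorem it has a fixed point, at which $\Xi_k=0$ for all $k$.

\emph{Step 3: optimality.} Put $\beta_k=o(x)+x_k$ on the satellites and $\beta_i=o(x)$ on the core. The equations $\Xi_k=0$ are the optimality conditions at the satellites. At a core vertex $i$, the subgradients on the edges within the core must sum to $q_i=y_i-o(x)+\sum_kU(x_k)$. Summing the equations $\Xi_k=0$ and using the definition of $o(x)$ shows that the $q_i$ sum to zero. So the choice $(q_i-q_j)/W=(\xi_i-\xi_j)/W$ for the core edge $ij$ has the required sums, and its norm is at most $1$. Hence $\beta$ is the solution.

\emph{Step 4: conclusion.} Assume that $\sigma_0$ is small enough that $\sigma\le\rho/2$ and $3\rho/2\le\sigma^{1/3}$. Taking $s=0$ gives
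\begin{equation}\label{eq:lengths}
\sep(y)\le|x_K|\le2\sigma^{K/3},\qquad|\beta^\star_{e^\circ}|\ge\tfrac12\sigma^{K-1}.
\end{equation}
In particular, $|\alpha^\star_{e^\circ}|=1$ for every $\alpha^\star\in\Omega^\star$.

Now take $s=\sigma$, with solution $\beta'$, and let $z\in\BB^E$ collect its weighted subgradients. Then $\beta(z)=\beta'$, $z_e\in\partial N(\beta'_e)$ for $e\ne e^\circ$, and $z_{e^\circ}=(1-\sigma)U(\beta'_{e^\circ})$. Thus $d(z,\Omega^\star)\ge\sigma$. Weak duality gives
\[
\Delta(z)\le\sum_e\big(|\beta'_e|-\ip{z_e}{\beta'_e}\big)=\sigma|\beta'_{e^\circ}|,\qquad\text{where }|\beta'_{e^\circ}|\le2\sigma^{(K-1)/3}.
\]
By Lemma~\ref{lem:growth}(i), $\tau(y)\ge\sigma\,(4n\sigma^{(K+2)/3})^{-1/2}\ge\sigma^{-cn}$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Homogeneity of $N$ gives, for $g\ne0$,
\begin{equation}\label{eq:hess}
0\preceq\nabla^2N(g)\preceq\frac C{|g|}I,\qquad\nabla^2N(g)g=0.
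\end{equation}

Fix a partition of $V$ into $k$ connected parts; there are at most $n^n$ partitions in total. Let $F$ be the set of edges inside the parts. We consider only those $y$ with $\|y\|_\infty\le M$ for which $\{e:\beta^\star_e=0\}=F$. Every $y$ belongs to some partition in this way.

Let $X=\ker D_F$ be the space of configurations that are constant on the parts, and let $\Pi$ be the orthogonal projection onto $X$. The convex function $\varphi(\beta)=\sum_{e\notin F}N(\beta_e)$ is twice continuously differentiable near each point of $X^\circ=\{\beta\in X:\beta_e\ne0\text{ for all }e\notin F\}$. The optimality condition reads
\[
y=\beta^\star+\nabla\varphi(\beta^\star)+q,\qquad q\in Q:=D_F^\top\BB^F\subset X^\perp.
\]
Hence $\Pi y=\Psi(\beta^\star)$, where $\Psi(\beta)=\beta+\Pi\nabla\varphi(\beta)$. This map is strongly monotone, and so injective, on $X^\circ$. Thus $\Pi y$ determines $\beta^\star$, and the data with a given value of $\Pi y$ lie in a single translate of $Q$. The volume of $Q$ in $X^\perp$ is at most $M^{Cn}$, with volume $1$ in dimension zero. Also $\|\Pi y\|\le\sqrt nM$, and $\|\beta^\star\|\le\|y\|\le\sqrt nM$ because $\min\bar f\le\bar f(0)$.

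We exclude two events:
\[
\text{(a)}\ \ q\notin(1-\gamma)Q,\qquad\qquad\text{(b)}\ \ \sep(y)<\gamma.
\]
The set $Q\setminus(1-\gamma)Q$ has at most $mn\gamma$ times the volume of $Q$. By Fubini's theorem, event (a) has measure at most $M^{Cn}\gamma$.

\begin{lemma}\label{lem:volume}
Event \textup{(b)} has measure at most $M^{Cn}\sqrt\gamma$.
\end{lemma}
\begin{proof}
We may assume that $k\ge2$. By Fubini's theorem and a change of variables, it suffices to bound $\int\det\nabla\Psi(\beta)\,d\beta$ over those $\beta\in X^\circ$ with $\|\beta\|\le\sqrt nM$ and $\min_{e\notin F}|\beta_e|<\gamma$.

Contract the parts, and take a minimum spanning tree of the resulting multigraph for the lengths $|\beta_e|$. List its edges as $e_1,\dots,e_{k-1}$ in order of decreasing length. There are at most $n^{2n}$ such lists, so we fix one and integrate over the $\beta$ for which it is valid. Put $g_j=\beta_{e_j}$, $r_j=|g_j|$ and $r_0=2\sqrt nM$. Then $r_0\ge r_1\ge\dots\ge r_{k-1}$ and $r_{k-1}<\gamma$. For $e\notin F$, the vector $\beta_e$ is a signed sum of the $g_j$ on the tree path joining its ends. Minimality of the tree implies that
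\begin{equation}\label{eq:mst}
|\beta_e|\ge r_j\quad\text{whenever $e_j$ lies on the tree path of $e$}.
\end{equation}

Let $g_0$ be the value of $\beta$ at a fixed vertex. The map $J:(g_0,\dots,g_{k-1})\mapsto\beta$ is a linear isomorphism onto $X$, with $\|J\|\le n$ and $\|J^{-1}\|^2\le n+1$. So the integral is at most $M^{Cn}\int\det\mathcal Q\,dg$, where $\mathcal Q$ is the positive definite quadratic form
\[
\mathcal Q(w)=\|Jw\|^2+\sum_{e\notin F}\ip{(Jw)_e}{\nabla^2N(\beta_e)(Jw)_e}.
\]
We evaluate $\mathcal Q$ on a basis made of three kinds of vectors.
\begin{itemize}
\item Take an orthonormal basis of block $0$. These vectors are translations, so $\mathcal Q=n$.
\item For each $j\ge1$, take $m-1$ orthonormal vectors in block $j$ that are orthogonal to $g_j$. Here $(Jw)_e\ne0$ only if the tree path of $e$ contains $e_j$. By Eq.~\eqref{eq:hess} and Eq.~\eqref{eq:mst}, $\mathcal Q\le M^C/r_j$.
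\item For each $j\ge1$, take $w=(0,\dots,0,g_j,g_{j+1},\dots,g_{k-1})/r_j$, which dilates the scale $r_j$ together with all smaller scales. Here $|(Jw)_e|\le n$. If the tree path of $e$ uses only $e_j,\dots,e_{k-1}$, then $(Jw)_e=\beta_e/r_j$, and this edge contributes zero by Eq.~\eqref{eq:hess}. Otherwise $|\beta_e|\ge r_{j-1}$ by Eq.~\eqref{eq:mst}. Hence $\mathcal Q\le M^C/r_{j-1}$.
\end{itemize}
The matrix of this basis is block triangular with orthogonal diagonal blocks, so its determinant is $\pm1$. Hadamard's inequality gives
\[
\det\mathcal Q\le M^{Cn}\prod_{j=1}^{k-1}r_j^{-(m-1)}r_{j-1}^{-1}.
\]
Integrate over $|g_0|\le\sqrt nM$, and use polar coordinates for each other $g_j$, which cancels the factors $r_j^{-(m-1)}$. Then substitute $t_j=r_j/r_{j-1}\in(0,1]$, whose Jacobian is $\prod_jr_{j-1}^{-1}$. We obtain
\[
\int\det\mathcal Q\,dg\le M^{Cn}\int_{[0,1]^{k-1}}\mathbf 1\Big\{r_0\prod_jt_j<\gamma\Big\}\,dt
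\le M^{Cn}\sqrt{\gamma/r_0}\,\Big(\int_0^1t^{-1/2}dt\Big)^{k-1}.
\]
The last factor is at most $2^n$, and the lemma follows.
\end{proof}

It remains to bound $\tau(y)$ when neither (a) nor (b) occurs. In that case there is $\alpha^\star\in\Omega^\star$ with $N_*(\alpha^\star_e)\le1-\gamma$ on $F$ and $\alpha_e^\star=\nabla N(\beta^\star_e)$ off $F$. For $a\in\BB$ and $|w|\le|g|/2$, Eq.~\eqref{eq:hess} gives
\[
\ip a{g+w}\le N(g+w)\le N(g)+\ip{\nabla N(g)}w+C|w|^2/|g|.
\]
Choosing $w=c|g|(a-\nabla N(g))$ with $c$ small shows that $N(g)-\ip ag\ge c|g||a-\nabla N(g)|^2$.

Let $\alpha\in\BB^E$ and $\Delta=\Delta(\alpha)$. By the last inequality and Eq.~\eqref{eq:gap},
\[
\|(\alpha-\alpha^\star)_{E\setminus F}\|\le C\sqrt{\Delta/\gamma},\qquad\|D^\top(\alpha-\alpha^\star)\|\le\sqrt{2\Delta}.
\]
So $p=D_F^\top(\alpha^\star-\alpha)_F$ has norm at most $C\sqrt{n\Delta/\gamma}$. It has zero sum on each part, and routing it along spanning trees of the parts gives a flow $v$ with $D_F^\top v=p$ and $\|v\|\le n\|p\|$. Define $\tilde\alpha=\alpha+v$ on $F$ and $\tilde\alpha=\alpha^\star$ off $F$. With $s=n^C\sqrt{\Delta/\gamma}$, we have
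\[
D^\top\tilde\alpha=D^\top\alpha^\star,\qquad\|\tilde\alpha-\alpha\|\le s,\qquad N_*(\tilde\alpha_e)\le1+s\ \text{ for }e\in F.
\]
The point $(\gamma\tilde\alpha+s\alpha^\star)/(\gamma+s)$ is therefore feasible, and hence optimal. Its distance from $\alpha$ is at most $s+Cns/\gamma$. Thus $d(\alpha,\Omega^\star)^2\le n^C\gamma^{-3}\Delta$, and Lemma~\ref{lem:growth}(ii) gives $\tau(y)\le n^C\gamma^{-3}$. Summing the measures of (a) and (b) over all partitions completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}
Since $\sigma\le1/n$, we have $\|\sigma g\|_\infty\le\sqrt\sigma$ except with probability $2mn\,e^{-n/(2m)}$. The second claim follows from Theorem~\ref{thm:complete} with radius $\sqrt\sigma$. For the first, the density of $y$ is at most $\sigma^{-mn}$. Apply Theorem~\ref{thm:upper}, with its constant $C$, to $M=2n\le\sigma^{-2}$ and $\gamma=\sigma^{2(m+2C+1)n}$. The exceptional set then has probability at most $\sigma^n$. \qed

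\section{Postponed Proofs in Section~\ref{sec:alg}}\label{app:B}

\subsection{Technical lemma}
The following lemma is the usual Fej\'er-type argument, applied to an approximate solution in place of an exact one.

\begin{lemma}\label{lem:fejer}
Suppose that $z$ minimizes $\bar f+\ip\chi\cdot$ over $\BB^E$. Then
\[
\|\alpha_t-z\|\le\begin{cases}
\|\alpha_0-z\|+t\|\chi\|&\text{for GDGA},\\
\|\alpha_0-z\|+t\sqrt{\Delta(z)}&\text{for accelerated GDGA},\\
\|w_0-z\|+\nu\|\nabla\bar f(z)+\chi\|+t\nu\|\chi\|&\text{for ADMM}.
\end{cases}
\]
\end{lemma}
\begin{proof}
The GDGA map is nonexpansive for $\eta\le2/\|D\|^2$. Since $z=\PCal(z-\eta\nabla\bar f(z)-\eta\chi)$, the map moves $z$ by at most $\eta\|\chi\|\le\|\chi\|$. Induction gives the first bound.

For the accelerated method, every $a\in\BB^E$ satisfies~\cite[Lemma~2.3]{BT}
\[
2\eta(\bar f(\alpha_t)-\bar f(a))\le\|\tilde\alpha_t-a\|^2-\|\alpha_t-a\|^2.
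\]
Take $a=(1-s_t^{-1})\alpha_{t-1}+s_t^{-1}z$, so that $\tilde\alpha_t-a=(v_{t-1}-z)/s_t$ and $\alpha_t-a=(v_t-z)/s_t$. Convexity and the identity $s_t^2-s_t=s_{t-1}^2$ show that
\[
2\eta s_t^2(\bar f(\alpha_t)-\bar f(z))+\|v_t-z\|^2
\]
is nonincreasing in $t$. We have $\bar f(\alpha_t)-\bar f(z)\ge-\Delta(z)$, $s_t\le t$ and $2\eta\le1$, so $\|v_t-z\|^2\le\|\alpha_0-z\|^2+t^2\Delta(z)$. The second bound follows because $\alpha_t$ is a convex combination of $v_0,\dots,v_t$.

The ADMM map $w_t\mapsto w_{t+1}$ is nonexpansive, being the average of the identity and a composition of two reflected resolvents. Put $w'=z-\nu(\nabla\bar f(z)+\chi)$. Then $\PCal(w')=z$ and $2z-w'=(I+\nu\nabla\bar f)(z)+\nu\chi$, so the map moves $w'$ by at most $\nu\|\chi\|$. Hence $\|\alpha_t-z\|\le\|w_t-w'\|\le\|w_0-w'\|+t\nu\|\chi\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
Use the construction of Appendix~\ref{app:cascade}, with $\theta$ so small that
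\[
(\tfrac12+2\theta)^{1-\theta}\le(\tfrac12-2\theta)^{1-\delta/2}.
\]
This is possible because the inequality is strict at $\theta=0$. It gives $\mu_+\le\mu_-^{1-\delta/2}$. Let $K$ be the largest integer for which both lower bounds in Proposition~\ref{prop:trap}(ii) exceed $\varepsilon$. Then $K=\Theta(\log(1/\varepsilon))$ and $\mu_+\le C\varepsilon^{1-\delta/2}$.

Apply Lemma~\ref{lem:fejer} with the pair $(z,\chi)$ of Proposition~\ref{prop:trap}(i). For $t\le\varepsilon^{-1+\delta}$ we have $t\|\chi\|\le C\varepsilon^{\delta/2}$, and for $t\le\varepsilon^{-1/2+\delta}$ we have $t\sqrt{\Delta(z)}\le C\varepsilon^{3\delta/4}$. In the stated ranges of $t$, all three algorithms therefore satisfy
\[
\|\alpha_t\|\le2Z+C(1+\nu).
\]
This is at most $4Z$ when $\varepsilon$ is small, because $Z=\sqrt{C_0K}\to\infty$. Proposition~\ref{prop:trap}(ii) gives both conclusions. \qed

\subsection{Proof of Theorem~\ref{thm:alg-complete}}
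Start at the point $\alpha_0=z$ constructed in Appendix~\ref{app:complete}. Let $\chi$ equal $\beta'_{e^\circ}$ on $e^\circ$ and zero elsewhere. As in Proposition~\ref{prop:trap}(i), $z$ minimizes $\bar f+\ip\chi\cdot$ over $\BB^E$. For $t\le\sigma^{-cn}$, with $c$ small and $n$ large, Lemma~\ref{lem:fejer} gives $\|\alpha_t-z\|\le2t\sigma^{(K-1)/3}\le\sigma/2$. Hence $|(\alpha_t)_{e^\circ}|\le1-\sigma/2$. By Eq.~\eqref{eq:gap} and Eq.~\eqref{eq:lengths}, $\Delta(\alpha_t)\ge\frac\sigma2|\beta^\star_{e^\circ}|\ge\frac14\sigma^K\ge\sigma^n$. \qed

\end{document}
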